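# Linearizing Kernel SVM on Limited Memory: A Tight Tradeoff for Label-blind Landmark Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank linearization turns a kernel SVM into a linear one by evaluating the kernel at $k$ landmarks and multiplying by a $k\times k$ matrix. Storing this matrix is costly, while dropping it, as the reduced SVM does, can shrink the margin. We determine the best worst-case compromise. We consider all maps, linear or not, that are chosen without the labels and compute a feature vector of norm at most one from an example's index and its kernel values at the landmarks. Preprocessing may read the whole kernel matrix and take unlimited time. Suppose that, for every kernel bounded by one, the linear SVM with regularization $\lambda/\Delta$ must come within a fixed additive error of the kernel SVM objective with regularization $\lambda$. For small $\lambda$, every $\Delta\ge1$ and large enough data sets, we prove that the least number of landmarks plus stored bits is $\Theta(1/\lambda+1/(\lambda^2\Delta))$. With the optimal $k=\Theta(1/\lambda)$ landmarks, preserving the margin therefore takes $\Theta(k^2)$ bits. A linear map attains the whole curve.

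## 1 Introduction

Kernel Support Vector Machines (SVMs) learn non-linear concepts but are expensive on large data, whereas linear SVMs have very cheap solvers. The LLSVM method of Zhang, Lan, Wang and Moerchen (2012) connects the two. It picks $k$ landmarks, forms the matrix $K_{rz}$ of kernel values between examples and landmarks, and trains a linear SVM on the "virtual samples" $K_{rz}M$. Up to a rotation, $M$ is the inverse square root of the landmark kernel matrix $K_{zz}$. The map uses no labels and works for every positive semi-definite (PSD) kernel.

For large $k$, the matrix $M$ is the costly part. It holds $k^2$ numbers and takes $k^2$ operations per example, and the training times reported for LLSVM grow quadratically in $k$. Zhang, May, Dao and Ré (2019) later identified this matrix as a main obstacle to using Nyström features under a memory budget.

On the other hand, one can omit $M$. Zhang et al. (2012) observe that this gives the simplified reduced SVM (RSVM) of Lee and Mangasarian (2000), which tends to perform worse. Many designs lie between the two. One could make $M$ sparse, quantize it, factor it into fast transforms, or replace it by a small neural network. Can any of them give the margin of LLSVM for the memory of RSVM?

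In this paper we show that in the worst case none can. Let $\lambda$ be the regularization parameter of the kernel SVM, and let the linear SVM use $\lambda/\Delta$. For any fixed additive error in the objective, small $\lambda$ and enough examples, a label-blind landmark map needs size

$$\Theta\Big(\frac1\lambda+\frac1{\lambda^2\Delta}\Big),$$

counting landmarks and stored bits.

The result has several notable properties. First, it concerns storage, so it holds however much work goes into constructing the map. Second, it covers arbitrary non-linear processing of the kernel values, with any output dimension. Third, the failure below the bound is nearly total: the kernel SVM has objective close to 0, while the linear SVM has objective close to the trivial value 1. Last, the upper and lower bounds match for every $\Delta$, with no logarithmic gap.

The main tool is a reduction from non-linear to linear maps. We average the Jacobian of the map over a sphere spanned by three random vectors. The resulting matrix obeys the same norm constraint as a linear feature map, yet three vectors reveal very little about the kernel.

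Section 2 defines the model and gives a dual certificate for lower bounds. Section 3 presents the tradeoff and an algorithm attaining it. Section 4 discusses earlier work, and Section 5 concludes.

## 2 Linearization under a Memory Budget

Let $K$ be an $n\times n$ PSD matrix with $K_{ii}\le1$, and let $y\in\{\pm1\}^n$. For virtual samples $F=(F_1,\dots,F_n)$, define

$$V(F,y,\lambda)=\min_{a,b}\ \frac\lambda2\|a\|^2+\frac1n\sum_{i=1}^n\big(1-y_i(a^\top F_i+b)\big)_+ .\tag{1}$$

This is the usual SVM objective with penalty $C$, divided by $Cn$, where $\lambda=1/(Cn)$. It lies in $[0,1]$ and depends on $F$ only through its Gram matrix. We write $V(K,y,\lambda)$ when that Gram matrix is $K$. For matrices, $\|\cdot\|$ is the spectral norm. All functions are assumed measurable.

**Definition 1** A *landmark map* is a pair $(Z,\psi)$. Here $Z$ is a list of $k$ examples, and $\psi$ sends $\{1,\dots,n\}\times\mathbb R^k$ into the unit ball of a Euclidean space of any dimension. The map produces

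$$F_i=\psi(i,\mathbf k_i),\qquad \mathbf k_i=(K_{iz})_{z\in Z}.$$

A *scheme of size $k+T$* has two parts:

- a codebook of at most $2^T$ landmark maps, fixed or drawn at random before $K$ is seen;
- a possibly randomized rule that reads all of $K$, but not $y$, and selects one map.

Thus $T$ counts the bits that preprocessing passes to the feature map. Anything independent of $K$, such as random projections or the program itself, is free.

**Definition 2** A scheme is *$(\lambda,\Delta,\varepsilon)$-faithful* if, for all $K$ and $y$,

$$\mathbb E\,V(F,y,\lambda/\Delta)\le V(K,y,\lambda)+\varepsilon .$$

Let $S_\varepsilon(n,\lambda,\Delta)$ be the least size of such a scheme.

We call $\Delta$ the *inflation*. It multiplies $C$ by $\Delta$ and divides the margin scale $\sqrt\lambda$ by $\sqrt\Delta$. It also multiplies the iteration bound of a solver such as Pegasos (Shalev-Shwartz et al., 2007) by about $\Delta$. The unit ball in Definition 1 prevents a scheme from hiding inflation by rescaling. Excluding the labels is also necessary, since otherwise the map could simply output a trained classifier.

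Our hard instances are random and have a common form. A parameter $\vartheta$ and i.i.d. points $x_1,\dots,x_n$ are drawn independently, and

$$K_{ii'}=\kappa_\vartheta(x_i,x_{i'}),\qquad y_i=y_\vartheta(x_i).$$

Since the codebook is independent of the instance, we may treat it as fixed. For a member $j=(Z,\psi)$, put $\psi^+=(\psi,1)/\sqrt2$ and define the averaged map

$$\Psi_j(x)=\frac1n\sum_{i\notin Z}\psi^+\big(i,(\kappa_\vartheta(x,x_z))_{z\in Z}\big).$$

Its norm is at most one. A *test function* for $j$ is a function $t_j(x)$, determined by $j$, $\vartheta$ and $(x_z)_{z\in Z}$, with $0\le t_j(x)y_\vartheta(x)\le1$ almost everywhere. For a fresh point $x$, let

$$\alpha_j=\mathbb E_x[t_j(x)y_\vartheta(x)],\qquad \beta_j=\|\mathbb E_x[t_j(x)\Psi_j(x)]\|.$$

**Proposition 1** *Suppose the codebook has at most $2^L$ members, where $L\ge1$, and let $J$ be the selected member. For any test functions and any $0<\lambda'\le1$,*

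$$\mathbb E\,V(F,y,\lambda')\ge\mathbb E\alpha_J-\frac kn-\frac4{\sqrt{\lambda'}}\Big(\mathbb E\beta_J+5\sqrt{L/n}\Big).\tag{2}$$

**Proof 1** Let $(a,b)$ be optimal in (1) at $\lambda'$. Since $V\le1$, we have $\|a\|\le\sqrt{2/\lambda'}$. We may assume $|b|\le1+\|a\|$, because a larger bias only adds loss on one class. Hence $a^+=\sqrt2(a,b)$ has norm at most $4/\sqrt{\lambda'}$.

Write $F_i^+=(F_i,1)/\sqrt2$. Whenever $t_iy_i\in[0,1]$, the $i$th hinge loss is at least $t_iy_i-t_i\langle a^+,F_i^+\rangle$. Therefore

$$V(F,y,\lambda')\ge\frac1n\sum_i t_iy_i-\frac4{\sqrt{\lambda'}}\Big\|\frac1n\sum_i t_iF_i^+\Big\|.\tag{3}$$

Fix a member $j$. Take $t_i=t_j(x_i)$ for $i\notin Z$, and $t_i=0$ otherwise. Conditionally on $\vartheta$ and $(x_z)_{z\in Z}$, the vectors $\xi_i=t_i\cdot(y_i,F_i^+)$ are independent and have norm at most $\sqrt2$. The conditional mean of $\frac1n\sum_i\xi_i$ has first coordinate at least $\alpha_j-k/n$, and its remaining part has norm $\beta_j$.

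Let $D_j$ be the distance of $\frac1n\sum_i\xi_i$ from this mean. Its conditional expectation is at most $\sqrt{2/n}$, and changing one $\xi_i$ changes it by at most $2\sqrt2/n$. The bounded differences inequality (McDiarmid, 1989) gives

$$\mathbb E\exp\big(s(D_j-\sqrt{2/n})\big)\le e^{s^2/n}\qquad(s>0).$$

Summing over $j$, applying Jensen's inequality and optimizing $s$, we get

$$\mathbb E\max_jD_j\le\sqrt{2/n}+2\sqrt{(L\ln2)/n}\le4\sqrt{L/n}.$$

Replacing the sums in (3) by their conditional means costs at most $5D_J/\sqrt{\lambda'}$. This proves (2). ∎

A first application shows that size of order $1/\lambda$ is needed whatever the inflation.

**Proposition 2** *Let $0<\eta\le1/10$, and let $n\ge m\ge1/\eta$ be integers. There is a random instance with $V(K,y,\lambda)\le\lambda m$ on which every scheme of size at most $\eta m$ satisfies, for $0<\lambda'\le1$,*

$$\mathbb E\,V(F,y,\lambda')\ge1-2\eta-20\sqrt{\eta m/(n\lambda')}.$$

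**Proof 2** Draw $x$ uniformly from $\{1,\dots,m\}\times\{\pm1\}$. Let $\kappa(x,x')=\mathbf 1[x=x']$, and let the label be the second coordinate. Giving each of the $2m$ atoms its label as weight yields zero loss and objective $\lambda m$.

Let $t_j(x)$ be the label of $x$ if no landmark shares its first coordinate, and 0 otherwise. Then $\alpha_j\ge1-k/m$. On the support of $t_j$ the labels are balanced and $\Psi_j$ is constant, so $\beta_j=0$. Apply (2) with $L=\eta m$. ∎

## 3 The Memory–Margin Tradeoff

We can now state the main result.

**Theorem 1** *For each $\varepsilon\in(0,1)$ there are constants $c_\varepsilon,C_\varepsilon,\lambda_\varepsilon>0$ with the following property. If $0<\lambda\le\lambda_\varepsilon$, $\Delta\ge1$ and $n\ge\lambda^{-2}\max(\Delta,1/\lambda)$, then*

$$c_\varepsilon\Big(\frac1\lambda+\frac1{\lambda^2\Delta}\Big)\le S_\varepsilon(n,\lambda,\Delta)\le C_\varepsilon\Big(\frac1\lambda+\frac1{\lambda^2\Delta}\Big).$$

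In terms of the margin scales $\gamma=\sqrt\lambda$ and $\gamma'=\sqrt{\lambda/\Delta}$, the optimal size is $\Theta(\gamma'^2/\gamma^6)$ throughout $\gamma^2\le\gamma'\le\gamma$.

The second term comes from a kernel whose largest eigenvalues carry no information about the labels. Let $U\in\mathbb R^{m\times r}$ have independent $N(0,m/r^2)$ entries, and put

$$A=(I+UU^\top)^{1/2}.$$

Draw the points from $N(0,I_m)$, and call $x$ *regular* if $x^\top Ax\le64m$. Given $U$, draw $w$ uniformly from the unit sphere of $\ker U^\top$. With $\vartheta=(U,w)$, define

$$\kappa_\vartheta(x,x')=\frac{x^\top Ax'}{64m}\,\mathbf 1[x,x'\text{ regular}],\qquad y_\vartheta(x)=\operatorname{sign}(w^\top x).\tag{4}$$

This kernel is PSD, is bounded by one, and does not depend on $w$.

The kernel values of a regular point depend on it only through $Ax$. The vector $Ax$ is distributed as $g+Uu$, with $g$ and $u$ independent standard Gaussian vectors. The label depends on $g$, but the norm is dominated by $\|Uu\|\approx m/\sqrt r$. Scaling into the unit ball thus leaves a margin of about $\sqrt r/m$. Cancelling $Uu$ would restore the margin $1/\sqrt m$, but it appears to require the $mr$ entries of $U$. The next theorem shows that no landmark map avoids this cost.

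**Theorem 2** *Let $0<\eta\le1/10$, and let $r,m,n$ be integers with $8/\eta^2\le r\le m/2$ and $n\ge m^3$. The instance (4) satisfies*

$$\mathbb E\,V(K,y,\lambda)\le\frac{32\lambda m}{\eta^2}+2\eta .\tag{5}$$

*On this instance, every scheme of size at most $\eta^2mr/16$ satisfies, for $0<\lambda'\le1$,*

$$\mathbb E\,V(F,y,\lambda')\ge1-4\eta-\frac{16\sqrt r}{\eta m\sqrt{\lambda'}}.\tag{6}$$

The appendix proves Theorem 2. We deduce Theorem 1 from it here.

**Proof 3 (of Theorem 1)** The upper bound is Proposition 3 below. For the lower bound, set

$$\eta=\frac{1-\varepsilon}{10},\qquad\lambda_\varepsilon=\frac{\eta^4}{64},\qquad m=\Big\lfloor\frac{\eta^3}{32\lambda}\Big\rfloor,\qquad\lambda'=\frac\lambda\Delta .$$

Then $m\ge\eta^3/(64\lambda)\ge1/\eta$, $n\ge m^3$ and $n\lambda'\ge1/\lambda$. Write $S=S_\varepsilon(n,\lambda,\Delta)$.

In Proposition 2, the kernel objective is at most $\eta$, and the expected linear objective is at least $1-2\eta-20\sqrt{\eta m\lambda}\ge1-3\eta$. The gap exceeds $\varepsilon$, so $S>\eta m$.

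Next let $r_0=\eta^4m^2\lambda'/256$ and $r=\lfloor r_0\rfloor\le m/2$. There are two cases.

- If $r\ge8/\eta^2$, then (5) is at most $3\eta$ and (6) is at least $1-5\eta$. The gap again exceeds $\varepsilon$, so $S>\eta^2mr/16\ge\eta^2mr_0/32$.
- Otherwise $r_0\le9/\eta^2$, so $S>\eta m\ge\eta^3mr_0/32$.

In both cases $S\ge\max(\eta m,\ \eta^3mr_0/32)$. For fixed $\eta$, these two terms have orders $1/\lambda$ and $1/(\lambda^2\Delta)$. ∎

**Remark.** Theorem 1 remains true, with other constants, if faithfulness is required only on Gaussian kernel matrices. Take a hard matrix for $(e\lambda,e\Delta)$ and raise its diagonal to one. The result $K'$ is the Gram matrix of unit vectors $p_i$. Put

$$K''_{ii'}=e^{K'_{ii'}-1}=e^{-\|p_i-p_{i'}\|^2/2}.$$

The Schur product theorem gives $K''\succeq K'/e$, so $V(K'',y,\lambda)\le V(K',y,e\lambda)$. Raising the diagonal can only lower the kernel objective. The certificate (3) uses only examples outside $Z$, whose kernel values are off-diagonal entries, and the exponential can be absorbed into $\psi$. As in Definition 1, the map does not see the coordinates of the $p_i$.

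### 3.1 A Matching Algorithm

The optimal size is reached by whitening only the top $\lceil k/\Delta\rceil$ directions of $K_{zz}$ and storing them coarsely. We use one standard fact (Latała, 2005). There is an absolute constant $c_0$ such that a $k\times r$ matrix with $r\le k$, whose entries are independent, centered and bounded by 1, has expected spectral norm at most $c_0\sqrt k$.

---

**Algorithm 1** Partially whitened linearization

Input: kernel matrix $K$; parameters $\lambda,\varepsilon\in(0,1]$ and $\Delta\ge1$.

*Preprocessing Stage*

1. Set $k=\lceil8/(\lambda\varepsilon^2)\rceil$, $r=\lceil k/\Delta\rceil$ and $\theta=\varepsilon/10$.
2. Draw $k$ landmarks uniformly with replacement.
3. Compute $Q_0\in\mathbb R^{k\times r}$ such that $Q_0Q_0^\top$ is a best rank-$r$ approximation of $K_{zz}$.
4. Round each entry of $Q_0$, independently and without bias, to an adjacent multiple of $h=\theta\sqrt{\Delta/k}/(2c_0)$. Repeat until the result $Q$ satisfies $\|Q-Q_0\|\le\theta\sqrt\Delta$. Store the integer matrix $Q/h$.

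*Mapping Stage*

1. Let $H=(1+\theta)^2(QQ^\top+\Delta I)$.
2. Output $F_i=H^{-1/2}\mathbf k_i$.

---

Each rounding attempt succeeds with probability at least $1/2$, by Markov's inequality. The matrix $H^{-1/2}$ is a multiple of the identity plus a matrix of rank at most $r$. After one factorization of $Q$, applying it takes $O(kr)$ operations.

**Proposition 3** *For every $n$, Algorithm 1 is $(\lambda,\Delta,\varepsilon)$-faithful. It uses $k$ landmarks and $O(kr/\varepsilon)$ bits.*

**Proof 4** *Size.* The landmarks are independent of $K$, so they belong to the random codebook. We have $\|Q_0\|_F^2\le k$ and $k/\sqrt\Delta\le\sqrt{kr}$. The absolute values of the stored integers therefore sum to at most

$$\sqrt{kr}\,\|Q_0\|_F/h+kr\le(2c_0/\theta+1)kr.$$

A unary code for them takes $O(kr/\varepsilon)$ bits.

*The matrix $H$.* Since $\operatorname{tr}K_{zz}\le k$, we have $Q_0Q_0^\top\preceq K_{zz}\preceq Q_0Q_0^\top+\Delta I$. For any $v$, the two norms

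$$(\|Q_0^\top v\|^2+\Delta\|v\|^2)^{1/2}\quad\text{and}\quad(\|Q^\top v\|^2+\Delta\|v\|^2)^{1/2}$$

differ by at most $\theta\sqrt\Delta\|v\|$. Each is thus at most $1+\theta$ times the other. As $(1+\theta)^4\le1+\varepsilon/2$, we obtain

$$K_{zz}\preceq H\preceq(1+\varepsilon/2)\,\Delta\,(K_{zz}+I).\tag{7}$$

Because $K$ is PSD with $K_{ii}\le1$, we have $\mathbf k_i\mathbf k_i^\top\preceq K_{zz}\preceq H$, so $\|F_i\|\le1$. On other arguments we define $\psi$ by projecting onto the unit ball.

*The classifier.* Let $(a_*,b)$ solve the kernel SVM on exact features $\phi_i$, and put $f_i=a_*^\top\phi_i$. Let $f_Z$ be the vector of these values at the landmarks, and let $\mu=(K_{zz}+I)^{-1}f_Z$. Then

$$\mu^\top(K_{zz}+I)\mu=f_Z^\top(K_{zz}+I)^{-1}f_Z\le\|a_*\|^2 .$$

The weight $a=H^{1/2}\mu$ has $a^\top F_i=\mu^\top\mathbf k_i$. By (7) and $\lambda\|a_*\|^2/2\le1$,

$$\frac{\lambda}{2\Delta}\|a\|^2\le\frac\lambda2\|a_*\|^2+\frac\varepsilon2 .$$

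For the loss we use a leave-one-out argument, as in Mourtada and Rosasco (2022). Draw $k+1$ independent uniform indices. Let $G$ be their kernel matrix plus the identity, and let $\bar f$ be their values of $f$. By block inversion, the residual at position $l$ of the fit to the other $k$ positions is $(G^{-1}\bar f)_l/(G^{-1})_{ll}$.

Now $(G^{-1})_{ll}\ge1/G_{ll}\ge1/2$. Also $\|G^{-1}\bar f\|^2\le\|a_*\|^2/4$, since $s/(1+s)^2\le1/4$ for $s\ge0$. So the squared residuals sum to at most $\|a_*\|^2$. By exchangeability,

$$\mathbb E\,\frac1n\sum_i(f_i-\mu^\top\mathbf k_i)^2\le\frac{\|a_*\|^2}{k+1}\le\frac{\varepsilon^2}4 .$$

The hinge loss is 1-Lipschitz, so the expected loss of $(a,b)$ exceeds that of $(a_*,b)$ by at most $\varepsilon/2$. ∎

## 4 Connections with Earlier Work

### 4.1 Nyström Feature Maps

LLSVM builds on the Nyström method (Williams and Seeger, 2001). The closest theoretical predecessor of our result is due to Balcan, Blum and Vempala (2006). They showed that orthogonalized kernel values at random landmarks approximately preserve a margin. They also showed that, for a black-box kernel, a good low-dimensional map cannot be built without access to the data distribution. Theorem 1 grants unlimited access and determines how much of the information must be kept. We know of no earlier storage lower bound of this kind.

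Several techniques aim to make landmark methods cheaper. Hsieh, Si and Dhillon (2014) generate extra features as inexpensive functions of a few kernel values. Ma and Belkin (2017) flatten the top of the spectrum with an identity-plus-low-rank preconditioner, and Algorithm 1 borrows that form. Theorem 2 shows that this form is optimal in the worst case, even against non-linear maps.

Theorem 1 also limits fast transforms. Consider straight-line programs with $N$ instructions and output in the unit ball. Each instruction evaluates the kernel at a landmark, or applies one of finitely many operations to earlier results and $O(\log n)$-bit constants. These programs form a scheme of size $O(N\log(nN))$. For $n=\lceil\lambda^{-3}\rceil$ and $\Delta\le1/\lambda$, faithfulness therefore requires

$$N=\Omega\Big(\frac1{\lambda^2\Delta\log(1/\lambda)}\Big).$$

This bounds the work for a single example. It does not rule out savings from processing many examples together.

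### 4.2 Reduced SVM and Similarity Functions

Srebro (2007) showed that using a kernel as a similarity function squares its margin in the worst case. That result concerns one particular representation, the unwhitened kernel values. Theorem 1 shows that the same loss is forced on every scheme of comparable size: size $O(1/\lambda)$ requires $\Delta=\Omega(1/\lambda)$, that is, $\gamma'=O(\gamma^2)$.

The classifier part of Proof 4 also applies to both classical maps with random landmarks. Taking $H=kI$ gives RSVM with $\Delta=k$. Taking $H=K_{zz}$, with a pseudo-inverse if needed, gives LLSVM with $\Delta=1$. The two methods thus lie at the two ends of the optimal curve, apart from the precision with which LLSVM stores its matrix.

Table 1: Faithful maps for fixed $\varepsilon$ and $k=\Theta(1/\lambda)$ random landmarks.

| Method | Kernel map | Storage besides landmarks | Inflation |
|---|---|---|---|
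| RSVM | $K_{rz}/\sqrt k$ | none | $k$ |
| LLSVM | $K_{rz}K_{zz}^{-1/2}$ | $k^2$ numbers | $1$ |
| Algorithm 1 | $K_{rz}H^{-1/2}$ | $O(k+k^2/\Delta)$ bits | any $\Delta\ge1$ |

### 4.3 Lower Bounds for Kernel Methods

Cesa-Bianchi, Mansour and Shamir (2015) bound the number of kernel entries that a learner must read. They also show that ridge regression on low-rank features needs rank of order $1/\lambda$. Proposition 2 adapts their block kernels. Bounds on rank or on entries read do not imply Theorem 2, where both are unrestricted.

Lemma 3 in the appendix is an instance of the familiar spectral argument that a fixed feature map cannot correlate with many nearly orthogonal targets (see Kamath, Montasser and Srebro, 2020). Our map is chosen after the kernel is known, and Lemmas 1 and 2 handle that dependence.

Random Fourier features (Rahimi and Recht, 2007) read the input coordinates and use the formula of the kernel, so they fall outside Definition 1. Our bound is the price of working from kernel values alone.

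## 5 Conclusion and Future Work

We determined, up to factors depending only on the allowed error, the worst-case size of a label-blind landmark linearization at every level of margin loss. The quadratic storage of LLSVM is necessary for constant inflation, and reducing it by a factor $\Delta$ costs inflation of order $\Delta$.

Several questions remain. We have not optimized the dependence on $\varepsilon$ or the required number of examples. Our bounds concern the SVM objective, and we make no claim about the 0–1 error of its minimizer. Finally, a map could recompute entries of $K_{zz}$ adaptively for each example instead of storing them. Bounding the number of such evaluations would need a different argument.

## Appendix

We work under the assumptions of Theorem 2 and put $d=\lceil\eta^2m\rceil$. Then $d\le2\eta^2m$ and $dr\ge8m$. We will use $e^{-m/2}\le1/m$ and $3e^{-r/2}\le\eta$.

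Introduce three auxiliary variables, independent of each other and of everything else:

- a matrix $R\in\mathbb R^{r\times3}$ with standard Gaussian entries;
- a vector $\zeta$, uniform on the unit sphere of $\mathbb R^3$;
- a vector $g\sim N(0,I_m)$.

The vector $R\zeta$ is standard Gaussian. So, given $U$, the vector $g+UR\zeta$ has the same law as $Ax$. For a function $f$ from $\mathbb R^m$ into a Euclidean unit ball, define

$$B_f=\mathbb E_{\zeta,g}\big[f(g+UR\zeta)\,g^\top\big].$$

This matrix depends on $(U,R)$ only through the three columns of $UR$. Bessel's inequality gives $\|B_f\|_F\le1$.

**Lemma 1 (three samples)** *For every $f$ and $U$, we have $\mathbb E_R\|B_fU\|_F^2\le1$.*

**Proof 5** Let $h(u)=\mathbb E_gf(g+Uu)$. This function is smooth, satisfies $\|h\|\le1$, and has the bounded Jacobian

$$Dh(u)=\mathbb E_g[f(g+Uu)g^\top]\,U.$$

Thus $B_fU=\mathbb E_\zeta Dh(R\zeta)$. With $\zeta'$ an independent copy of $\zeta$,

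$$\mathbb E_R\|B_fU\|_F^2=\mathbb E_{\zeta,\zeta'}\mathbb E_R\langle Dh(R\zeta),Dh(R\zeta')\rangle .$$

Given $\zeta$ and $\zeta'$, the vectors $R\zeta$ and $R\zeta'$ are standard Gaussian with correlation $c=\zeta^\top\zeta'$. Let $h_\ell$ be the degree-$\ell$ part of the Hermite expansion of $h$. The inner expectation equals

$$\sum_{\ell\ge1}\ell\,c^{\ell-1}\|h_\ell\|_{L^2}^2 .$$

The series is dominated by $\sum_\ell\ell\|h_\ell\|_{L^2}^2=\mathbb E\|Dh\|_F^2<\infty$.

In three dimensions, $c$ is uniform on $[-1,1]$ by Archimedes' theorem. Hence $\mathbb E[\ell c^{\ell-1}]$ is 1 for odd $\ell$ and 0 for even $\ell$. The total is at most $\|h\|_{L^2}^2\le1$. ∎

Let $\sigma_f^2$ be the $d$th largest eigenvalue of $B_f^\top B_f$. Let $W_f\subset\mathbb R^m$ be spanned by its top $d$ eigenvectors, with ties broken by a fixed rule.

**Lemma 2** *Let $\mathcal F$ be a fixed family of at most $2^{dr/16}$ such functions. Let $f_*\in\mathcal F$ be selected in any way such that $(U,f_*)$ is independent of $R$. Then*

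$$\mathbb E\,\sigma_{f_*}\le\frac{3\sqrt r}{\eta m}+\frac1m .$$

**Proof 6** Fix $f\in\mathcal F$ and condition on $R$ and $UR$. This fixes $W_f$. The restriction of $U$ to the orthogonal complement of the columns of $R$ is independent of $UR$. Therefore, with $P_{W_f}$ the orthogonal projection, $\|P_{W_f}U\|_F^2$ is at least $m/r^2$ times a chi-square variable with $N=d(r-3)\ge dr/2$ degrees of freedom.

The Chernoff bound gives

$$\Pr(\chi_N^2\le N/4)\le(e^{3/4}/4)^{N/2}\le e^{-N/4}.$$

Take a union bound over $\mathcal F$. Except with probability $2^{dr/16}e^{-dr/8}\le e^{-m/2}\le1/m$, every $f\in\mathcal F$ satisfies

$$\|B_fU\|_F^2\ge\sigma_f^2\|P_{W_f}U\|_F^2\ge\sigma_f^2\,\frac{\eta^2m^2}{8r}.$$

On the exceptional event we use $\sigma_{f_*}\le1$. Lemma 1, applied conditionally on $(U,f_*)$, gives $\mathbb E\|B_{f_*}U\|_F\le1$. The claim follows. ∎

**Lemma 3** *Let $\varphi$ map $\mathbb R^m$ into a Euclidean unit ball, and define*

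$$\rho(v)=\mathbb E_g\big[\varphi(g)\big(\operatorname{sign}(v^\top g)-\sqrt{2/\pi}\,v^\top g\big)\big].$$

*If $v$ is uniform on the unit sphere of a subspace of dimension $q\ge3$, then $\mathbb E\|\rho(v)\|^2\le2/q^2$.*

**Proof 7** For scalar $\varphi$, write $\rho=\mathcal T\varphi$, where $\mathcal T$ maps Gaussian $L^2$ to $L^2$ of the sphere. By the arcsine formula for Gaussian signs, $\mathcal T\mathcal T^*$ has the kernel

$$\frac2\pi(\arcsin c-c),\qquad c=v^\top v'.$$

Its absolute value is at most $(1-2/\pi)|c|^3$, and $\mathbb Ec^6\le15/q^3$. So the squared eigenvalues of $\mathcal T\mathcal T^*$ sum to at most $2/q^3$.

By rotation invariance, the operator is a scalar on the spherical harmonics of each degree. It vanishes on constants because its kernel is odd. Every other degree has dimension at least $q$. Hence its largest eigenvalue is at most $\sqrt2/q^2$. Apply this to each coordinate of $\varphi$ and sum. ∎

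**Proof 8 (of Theorem 2)**

*Regular points.* Consider the events

$$\Omega_1=\{\|U\|\le3m/r,\ \|R\|\le3\sqrt r\},\qquad\Omega_2=\{\|g\|\le2\sqrt m\}.$$

An $a\times b$ standard Gaussian matrix has norm above $\sqrt a+\sqrt b+s$ with probability at most $e^{-s^2/2}$ (Davidson and Szarek, 2001). Gaussian concentration also gives $\Pr(\Omega_2^c)\le e^{-m/2}$. Thus $\Omega_1\cap\Omega_2$ fails with probability at most $3e^{-r/2}\le\eta$.

We have $\|A^{-1/2}\|\le1$ and $\|A^{-1/2}U\|^2\le\|U\|$. On $\Omega_1\cap\Omega_2$, the point $x=A^{-1}(g+UR\zeta)$ therefore satisfies

$$\sqrt{x^\top Ax}=\|A^{-1/2}(g+UR\zeta)\|\le(2+3\sqrt3)\sqrt m<8\sqrt m .\tag{8}$$

So a random point is irregular with probability at most $\eta$.

*The kernel SVM.* The kernel (4) has features $A^{1/2}x/(8\sqrt m)$ at regular points and 0 elsewhere. Since $Aw=w$, the weight $8\sqrt m\,w/\eta$ outputs $w^\top x/\eta$ at regular points. Its expected hinge loss is at most $\Pr(|w^\top x|\le\eta)+\eta\le2\eta$, and its penalty is $32\lambda m/\eta^2$. This proves (5).

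*A small family of functions.* Put $L=\eta^2mr/16\le dr/16$. For a codebook member $j=(Z,\psi)$ and flags $\omega\in\{0,1\}^k$, let

$$f_{j,\omega}(s)=\frac1n\sum_{i\notin Z}\psi^+\Big(i,\Big(\frac{\omega_z\,s^\top x_z}{64m}\Big)_{z\in Z}\Big).$$

There are at most $2^{T+k}\le2^L$ such functions. The family depends on $x_1,\dots,x_n$ but not on $U$.

Let $f_j$ be the function whose flags record which landmarks of $j$ are regular. Then $\Psi_j(x)=f_j(Ax)$ for every regular $x$. Applying Lemma 2 conditionally on $x_1,\dots,x_n$ gives

$$\mathbb E\,\sigma_{f_J}\le\frac{3\sqrt r}{\eta m}+\frac1m .\tag{9}$$

*The test function.* Fix $j$ and write $f=f_j$. Let $w_0$ be the projection of $w$ onto $\ker U^\top\cap W_f^\perp$, and let $w'=2w_0-w$ be the reflection of $w$ through that subspace. Put

$$\tau(g)=\tfrac12\big(\operatorname{sign}(w^\top g)+\operatorname{sign}(w'^\top g)\big),$$

and define

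$$t_j(x)=\mathbb E_{R,\zeta,g}\big[\mathbf 1_{\Omega_1}\mathbf 1_{\Omega_2}\,\tau(g)\ \big|\ g+UR\zeta=Ax\big].$$

This function is determined by $j$, $U$, $w$ and the landmark points.

Since $Aw=w$ and $U^\top w=0$, the equation $g+UR\zeta=Ax$ implies $w^\top g=w^\top x$. Also $\tau(g)\operatorname{sign}(w^\top g)\in\{0,1\}$ almost surely. So $t_j$ is a test function. By (8), it vanishes at almost every irregular point.

The selection rule sees only $K$, which does not depend on $w$. Hence, given $x_1,\dots,x_n$, $U$, $J$ and $R$, the vector $w$ is still uniform on the unit sphere of $\ker U^\top$. So is its reflection $w'$ for $j=J$. The space $\ker U^\top$ has dimension $q=m-r\ge m/2$.

*The bound on $\alpha_J$.* The two signs in $\tau$ disagree with probability $\angle(w,w')/\pi$, and

$$\frac{\angle(w,w')}{\pi}\le\sin\frac{\angle(w,w')}2=\|w-w_0\|.$$

The vector $w-w_0$ is the projection of $w$ onto a subspace of $\ker U^\top$ of dimension at most $d$. Thus $\mathbb E\|w-w_0\|\le\sqrt{d/q}\le2\eta$. Allowing for the failure of $\Omega_1\cap\Omega_2$, we get

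$$\mathbb E\alpha_J\ge1-3\eta .\tag{10}$$

*The bound on $\beta_J$.* Let $f=f_J$ and $\varphi(g)=\mathbb E_\zeta f(g+UR\zeta)$. Because $t_J$ is supported on regular points,

$$\beta_J=\big\|\mathbb E_{R,g}[\mathbf 1_{\Omega_1}\mathbf 1_{\Omega_2}\,\tau(g)\varphi(g)]\big\|\le e^{-m/2}+\mathbb E_R\big\|\mathbb E_g[\tau(g)\varphi(g)]\big\|.$$

The inequality uses that $\Omega_1$ does not involve $g$. With $\rho$ as in Lemma 3,

$$\mathbb E_g[\tau(g)\varphi(g)]=\sqrt{2/\pi}\,B_fw_0+\tfrac12\big(\rho(w)+\rho(w')\big).$$

Since $w_0\perp W_f$, we have $\|B_fw_0\|\le\sigma_f$. Lemma 3 bounds both $\mathbb E\|\rho(w)\|$ and $\mathbb E\|\rho(w')\|$ by $\sqrt2/q\le3/m$. Together with (9), this yields

$$\mathbb E\beta_J\le\frac{3\sqrt r}{\eta m}+\frac5m .\tag{11}$$

*Conclusion.* As $n\ge m^3$, we have $k/n\le\eta$ and $5\sqrt{L/n}\le5\eta\sqrt r/(4m)$. Since $r\ge8/\eta^2$ and $\eta\le1/10$, inequality (11) gives

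$$\mathbb E\beta_J+5\sqrt{L/n}\le\frac{4\sqrt r}{\eta m}.$$

Substituting this and (10) into (2) proves (6). ∎

## References

M.-F. Balcan, A. Blum and S. Vempala (2006). Kernels as features: On kernels, margins, and low-dimensional mappings. *Machine Learning* 65:79–94.

N. Cesa-Bianchi, Y. Mansour and O. Shamir (2015). On the complexity of learning with kernels. *Conference on Learning Theory*. arXiv:1411.1158.

K. R. Davidson and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. I.

C.-J. Hsieh, S. Si and I. S. Dhillon (2014). Fast prediction for large-scale kernel machines. *Advances in Neural Information Processing Systems*.

P. Kamath, O. Montasser and N. Srebro (2020). Approximate is good enough: Probabilistic variants of dimensional and margin complexity. *Conference on Learning Theory*.

R. Latała (2005). Some estimates of norms of random matrices. *Proceedings of the American Mathematical Society* 133:1273–1282.

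Y.-J. Lee and O. L. Mangasarian (2000). RSVM: Reduced support vector machines. Technical report, University of Wisconsin, Madison.

S. Ma and M. Belkin (2017). Diving into the shallows: A computational perspective on large-scale shallow learning. *Advances in Neural Information Processing Systems*.

C. McDiarmid (1989). On the method of bounded differences. *Surveys in Combinatorics*, 148–188.

J. Mourtada and L. Rosasco (2022). An elementary analysis of ridge regression with random design. arXiv:2203.08564.

A. Rahimi and B. Recht (2007). Random features for large-scale kernel machines. *Advances in Neural Information Processing Systems*.

S. Shalev-Shwartz, Y. Singer and N. Srebro (2007). Pegasos: Primal estimated sub-gradient solver for SVM. *International Conference on Machine Learning*.

N. Srebro (2007). How good is a kernel when used as a similarity measure? *Conference on Learning Theory*.

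C. Williams and M. Seeger (2001). Using the Nyström method to speed up kernel machines. *Advances in Neural Information Processing Systems*.

J. Zhang, A. May, T. Dao and C. Ré (2019). Low-precision random Fourier features for memory-constrained kernel approximation. *International Conference on Artificial Intelligence and Statistics*. arXiv:1811.00155.

K. Zhang, L. Lan, Z. Wang and F. Moerchen (2012). Scaling up kernel SVM on limited resources: A low-rank linearization approach. *International Conference on Artificial Intelligence and Statistics*.
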